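# A Short Proof of the Robust Guarantee of Stochastic Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Hassidim and Singer on stochastic greedy maximization of a monotone submodular function under a cardinality constraint $k$. The theorem states that if the greedy steps have independent approximation factors with mean $\mu$, then the output is a $1-e^{-(1-\varepsilon)\mu}$ approximation except with probability $e^{-\varepsilon^2\mu k/2}$. We place $\lceil\varepsilon k\rceil$ random targets between zero and the optimal value, and estimate in two ways the probability that the algorithm reaches none of them. The proof invokes no concentration bound and optimizes no parameter. It needs only two terms of inclusion–exclusion and the inequality $1-x\le e^{-x}$, and it gives the exact constants for every $k$.

## 1. Introduction

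In this paper we revisit the analysis of greedy algorithms whose steps are good only on average. For a finite set $N$ and a function $f:2^N\to\mathbb{R}_{\ge0}$, write $f_S(a)=f(S\cup\{a\})-f(S)$. We call $f$ *monotone* if these marginal contributions are nonnegative, and *submodular* if

$$f_S(a)\ge f_T(a)\qquad\text{whenever } S\subseteq T\subseteq N,\ a\notin T.$$

The goal is to approximate $\mathrm{OPT}=\max_{|T|\le k}f(T)$. For monotone submodular $f$, taking the best available element $k$ times achieves $(1-1/e)\mathrm{OPT}$ (Nemhauser et al., 1978).

A *stochastic greedy* algorithm secures in iteration $i$ only a random fraction $\xi_i$ of the best marginal contribution, where the $\xi_i$ are i.i.d. with mean $\mu$. Hassidim & Singer (2017) proved that its approximation ratio is nearly $1-e^{-\mu}$ with exponentially high probability. They first bound the output, by induction, in terms of $\sum_i\xi_i$, and then apply the Chernoff bound to this sum. Later work on budget constraints follows the same plan with the Azuma–Hoeffding inequality (Kaya et al., 2025). We know of no proof that follows a different plan.

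That plan leaves all the probability to the cited inequality, and it takes a detour. Greedy progress is multiplicative. The analysis converts it into a sum, and the textbook proof of the Chernoff bound converts the sum back into a product. It then bounds each factor by convexity, optimizes a parameter, and simplifies the outcome using the series for $(1-\varepsilon)\ln(1-\varepsilon)$ (see Mulzer, 2018).

*Can the high probability guarantee be read directly from the progress of the algorithm?*

### 1.1. Our results

- **A direct proof.** We prove the theorem by estimating the probability of a single event in two ways (Theorem 1). From the earlier proof we keep only the classical one-step inequality of Nemhauser et al., which we reprove. One inclusion–exclusion estimate replaces both the reduction to a sum and the Chernoff bound. No lower bound on $k$ is needed.

- **The exact exponent.** We obtain the failure probability $e^{-\varepsilon^2\mu k/2}$ stated in Section 1.1 of (Hassidim & Singer, 2017). Their Theorem 2 prints $\varepsilon$ in place of $\varepsilon^2$. This must be a misprint: we show that the statement with $\varepsilon$ is false, and that the constant $1/2$ in the correct statement cannot be increased.

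The proof has relatives among elementary proofs of tail bounds. Estimating the outcome of an auxiliary random test in two ways is the method of Impagliazzo & Kabanets (2010), whose test is a random subset of the variables. Hązła & Holenstein (2015) use a moment of integer order proportional to $\varepsilon$ times the number of variables. Har-Peled (2025) derives a weak Chernoff bound by counting balls that survive random halvings. Doerr & Goldberg (2013) apply Markov's inequality to a multiplicatively shrinking distance from the optimum. Our contribution is to put the test in the range of the objective function, where the greedy inequality becomes a hitting probability and inclusion–exclusion gives the sharp constant.

### 1.2. Applications

- **Dependent iterations.** The same proof covers any algorithm whose gain in each iteration, in expectation given the past, is at least $\mu$ times the largest marginal contribution (Section 2.1).

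- **A limit on the scope.** Hassidim and Singer also list the subsampling algorithm of Mirzasoleiman et al. (2015) as an application. It lies outside the hypothesis of their theorem, and we do not claim the guarantee for it. That algorithm inspects about $(|N|/k)\ln(1/\delta)$ random elements per iteration. If one element carries all the value, then as $|N|\to\infty$ the probability of never inspecting it tends to $(1-\ln(1/\delta)/k)^k$, which is close to $\delta$ for large $k$.

### 1.3. Organization of the paper

Section 2.1 contains the entire proof. Section 2.2 concerns the optimality of the exponent and is not needed for the proof.

## 2. Submodular Functions

Throughout, $f$ is nonnegative, monotone and submodular, $1\le k\le|N|$, and $\mathcal D$ is a distribution on $[0,1]$ with mean $\mu$.

### 2.1. Upper bound

We analyze the following algorithm of Hassidim and Singer. The choice among eligible elements may be adversarial.

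> **Algorithm 1** STOCHASTIC-GREEDY
>
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,k$: draw an independent $\xi_i\sim\mathcal D$, choose any $a_i\notin S_{i-1}$ with $f_{S_{i-1}}(a_i)\ge\xi_i\max_{x\in N}f_{S_{i-1}}(x)$, and set $S_i=S_{i-1}\cup\{a_i\}$.
> 3. Return $S=S_k$.

**Theorem 1** (Hassidim & Singer, 2017). *For every $\varepsilon\in(0,1]$, with probability at least $1-e^{-\varepsilon^2\mu k/2}$ the output of Algorithm 1 satisfies*

$$f(S)\ge\left(1-e^{-(1-\varepsilon)\mu}\right)\mathrm{OPT}.$$

*Proof.* Call a run *bad* if it violates this inequality. The case $\mathrm{OPT}=0$ is trivial, so scale $f$ to give an optimal set $O$ the value $1$. By monotonicity and submodularity,

$$1-f(S_{i-1})\le\sum_{o\in O}f_{S_{i-1}}(o)\le k\max_{x\in N}f_{S_{i-1}}(x).$$

Hence iteration $i$ moves the value across at least a $\xi_i/k$ fraction of the remaining interval $(f(S_{i-1}),1]$.

Place $m=\lceil\varepsilon k\rceil$ uniformly random *targets* in $[0,1]$, independently of each other and of the algorithm. Let $M$ be the event that no target is reached, that is, all of them exceed $f(S)$.

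Fix a run with $f(S)<1$; on other runs $M$ is impossible. Given that all targets exceed $f(S_{i-1})$, they are independent and uniform in the remaining interval. By inclusion–exclusion, the lowest $\xi_i/k$ fraction of this interval contains a target with probability at least

$$m\,\frac{\xi_i}{k}-\binom m2\left(\frac{\xi_i}{k}\right)^2\ \ge\ c\,\xi_i,\qquad\text{where } c=\left(1-\frac\varepsilon2\right)\frac mk\le1,$$

because $(m-1)\xi_i\le\varepsilon k$. Iteration $i$ reaches any such target. Multiplying over the iterations and then averaging over runs,

$$\Pr[M]\ \le\ \mathbb E\prod_{i=1}^k(1-c\,\xi_i)\ =\ (1-c\mu)^k\ \le\ e^{-(1-\varepsilon/2)\mu m}.\tag{1}$$

On a bad run, each target exceeds $f(S)$ with probability $1-f(S)>e^{-(1-\varepsilon)\mu}$. Therefore

$$\Pr[M]\ \ge\ \Pr[\text{bad}]\cdot e^{-(1-\varepsilon)\mu m}.\tag{2}$$

Comparing (1) and (2) gives $\Pr[\text{bad}]\le e^{-\varepsilon\mu m/2}\le e^{-\varepsilon^2\mu k/2}$. □

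**Dependent iterations.** The joint distribution of the $\xi_i$ enters only through the equality in (1). Suppose merely that $\xi_i\in[0,1]$ and $\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]\ge\mu$. The factors $1-c\xi_i$ are nonnegative, so averaging them out from last to first gives "$\le$" in place of that equality, and the theorem still holds. For the statement in Section 1.2, let $\xi_i$ be the ratio of the actual gain to the largest marginal contribution, reading $0/0$ as $1$.

### 2.2. Tight lower bound

We now check that Theorem 1 has the right exponent, using a version of the standard tight coverage instance for greedy.

**Claim 2.** *For every $k\ge2$ and $\mu,\varepsilon\in(0,1)$, there are a function $f$, a distribution $\mathcal D$ with mean $\mu$, and a valid rule for the choices in Algorithm 1 such that*

$$\Pr[\mathrm{bad}]\ \ge\ \Pr\big[\mathrm{Bin}(k,\mu)\le(1-\varepsilon)\mu(k-1)\big].$$

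*Proof.* Consider the universe of vectors $(x_0,\dots,x_k)\in\{1,\dots,k\}^{k+1}$. Let $N$ consist of the sets $A_j=\{x:x_0=j\}$ and $B_j=\{x:x_j=1\}$ for $j=1,\dots,k$, together with $k$ copies of the empty set. Let $f(S)$ be the fraction of the universe covered by $S$. This function is monotone and submodular, and the sets $A_j$ show that $\mathrm{OPT}=1$.

Let $\mathcal D$ be Bernoulli with mean $\mu$. Choose an unused $B_j$ when $\xi_i=1$, and an unused empty set when $\xi_i=0$. This rule is valid: after $t$ of the $B_j$ have been chosen, every unused nonempty set has the same marginal contribution $(1-1/k)^t/k$.

The output satisfies $1-f(S)=(1-1/k)^T$, where $T=\sum_i\xi_i\sim\mathrm{Bin}(k,\mu)$. Since $1-1/k>e^{-1/(k-1)}$, the run is bad whenever $T\le(1-\varepsilon)\mu(k-1)$. □

Theorem 1 and Claim 2 together imply the Chernoff bound for the binomial lower tail, with $k-1$ in place of $k$ in the threshold. In this sense the inequality cited by the earlier proof carries the difficulty of the theorem.

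**The exponent cannot be improved.** Fix $\mu\in(0,1)$ and $z\ge\sqrt2$, set $\varepsilon=z/\sqrt{\mu k}$, and let $k\to\infty$. The hypothesis $k\ge2/(\varepsilon^2\mu)$ of Hassidim and Singer then holds. By Claim 2 and the central limit theorem,

$$\liminf_{k\to\infty}\ \Pr[\text{bad}]\ \ge\ \Phi\!\left(-\frac{z}{\sqrt{1-\mu}}\right)>0,\tag{3}$$

where $\Phi$ is the standard normal distribution function. The misprinted bound $e^{-\varepsilon\mu k/2}=e^{-z\sqrt{\mu k}/2}$ tends to zero, so it is false.

Finally, given $C>1/2$, choose $\mu$ with $\frac1{2(1-\mu)}<C$. Since $\ln\Phi(-y)\sim-y^2/2$ as $y\to\infty$, for large $z$ the lower bound in (3) exceeds $e^{-Cz^2}=e^{-C\varepsilon^2\mu k}$. Thus $C$ cannot replace $1/2$ in Theorem 1.
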